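# A Short Proof of Exponential Convergence for Evolving Mean Shift with a Broad Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Zhao, Yang, Tao and Liu that evolving mean shift (EMS) with a broad kernel drives its energy to zero at an exponential rate. Each EMS move is compared with a trial move toward the centroid, and the comparisons are added up. One calculation covers every convex kernel profile whose slope is finite and negative over the range of the data. For Gaussian and Epanechnikov kernels with a global bandwidth, it gives one quarter of the original iteration bounds. It also covers adaptive bandwidths, provided that they never increase, the kernel remains uniformly broad, and the shrinking factor $f$ has $f(h)/h^2$ nondecreasing.

## 1 Introduction

The EMS algorithm of Zhao, Yang, Tao and Liu [1] is a variant of mean shift [2, 3] that moves one data point per iteration, choosing the point whose move lowers a pairwise energy the most. Their main result [1, Theorem 2] is that the energy decays exponentially when the kernel is broad, that is, when it covers the whole dataset. They treat Gaussian and Epanechnikov kernels with a global bandwidth.

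The proof in [1] is the only earlier one that we know. It bounds the energy reduction in terms of the length of the EMS vector. To bound that length, it projects the data onto a line, orders the projections, and estimates the vectors at the two extreme points. The reduction and the energy are then compared through the diameter. The Epanechnikov kernel is handled by approximating it with a very wide Gaussian.

Related algorithms have been analyzed in other ways. Blurring mean shift moves all points at once, and with a broad kernel it contracts the diameter at every step [2, 4]. Stochastic mean shift moves one random point. It converges almost surely when the kernel covers the data, but [5] gives no rate. For asynchronous Hegselmann–Krause dynamics, polynomial convergence times follow from averaging the drop of a similar energy over the agents [6, 7], again with a projection onto a line in [7].

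The devices used below are known. The tangent inequality for the profile comes from [3] and also underlies [1, Theorem 1]. Testing a surrogate at a point on the segment toward a minimizer is a technique of Nesterov [8], developed by Mairal [9] for convex objectives. Bounding a greedy choice by the average is standard in coordinate descent [10]. Our contribution is to apply them to the EMS energy, which need not be convex, so that the rate follows from one summation. This has three advantages.

First, the length of the EMS vector is never estimated. The projection, the ordering and the extreme points all disappear, and no gradient or eigenvalue bound replaces them.

Second, the two kernels are treated together and without approximation, and both bounds improve by a factor of four.

Lastly, the same lines apply when each point has its own shrinking bandwidth, under the conditions of Theorem 2(b).

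No result from the literature is assumed.

## 2 Energy Function

Let $X=\{x_i\}_{i=1\ldots N}\subset\mathbb R^d$, with $N\ge2$, and give $x_i$ a bandwidth $h_i>0$. The kernel is $K(x)=k(|x|^2)$, where the profile $k$ is convex and nonincreasing on $[0,\infty)$ and $k(0)=1$. Write $g=-k'$, using the right derivative, and assume $g(0)<\infty$. Then $g$ is nonincreasing and

$$k(s')-k(s)\ \ge\ g(s)(s-s')\qquad(s,s'\ge0). \tag{1}$$

Given a positive shrinking factor $f$, the energy is

$$E(X)=\sum_{i,j=1}^N f(h_i)\bigl(1-k(s_{ij})\bigr),\qquad s_{ij}=\frac{|x_i-x_j|^2}{h_i^2}. \tag{2}$$

The energy in [1] counts each term twice. This affects neither the algorithm nor the rate. We also use the weights

$$w_{ij}=\frac{f(h_i)}{h_i^2}\,g(s_{ij}). \tag{3}$$

## 3 The Evolving Mean Shift (EMS) Clustering Algorithm

**Algorithm 1** The EMS iteration of [1]

**Input:** A dataset $X^0$ and its bandwidths
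**Output:** The iterates $X^1,X^2,\ldots$

- Choose a point as in section 3.1.
- Move it to the weighted mean in Eq. 4.
- If bandwidths are adaptive, update its bandwidth as in section 3.3.
- Repeat until the energy is at most a tolerance $\varepsilon$.

### 3.1 Point Selection

Let $\Delta_i$ be the energy reduction obtained by moving $x_i$ alone, with all bandwidths held fixed. The algorithm chooses an index with the largest $\Delta_i$. We use only that this maximum is at least the average $\frac1N\sum_i\Delta_i$.

### 3.2 EMS Vector and Energy Convergence

Adding the EMS vector [1, Eq. 4] to $x_i$ takes it to

$$x_i'=\frac{\sum_{j\ne i}(w_{ij}+w_{ji})\,x_j}{\sum_{j\ne i}(w_{ij}+w_{ji})}. \tag{4}$$

The denominator is positive for the broad kernels of section 3.4.

**Theorem 1** *Whenever the move in Eq. 4 is defined, every trial position $y\in\mathbb R^d$ satisfies*

$$\Delta_i\ \ge\ \sum_{j\ne i}(w_{ij}+w_{ji})\bigl(|x_i-x_j|^2-|y-x_j|^2\bigr). \tag{5}$$

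*Proof.* Put $q_i(y)=\sum_{j\ne i}(w_{ij}+w_{ji})|y-x_j|^2$. Applying Eq. 1 to the terms $(i,j)$ and $(j,i)$ of Eq. 2 gives $\Delta_i\ge q_i(x_i)-q_i(x_i')$. A weighted mean minimizes the weighted sum of squared distances, so $q_i(x_i')\le q_i(y)$. ∎

### 3.3 Bandwidth Updating

This step is absent for a fixed global bandwidth. In the adaptive case, the rule of [1, Algorithm 2] accepts a new bandwidth only if it is smaller, and we need nothing else about it. We assume that $f(h)/h^2$ is nondecreasing, as it is for the choices $f(h)=h^\alpha$, $\alpha\ge2$, proposed in [1].

An update then cannot raise the energy. Indeed, each nonzero term of Eq. 2 equals

$$|x_i-x_j|^2\cdot\frac{f(h_i)}{h_i^2}\cdot\frac{1-k(s_{ij})}{s_{ij}},$$

and $(1-k(s))/s$ is nonincreasing by convexity. Lowering $h_i$ therefore increases none of these nonnegative factors.

### 3.4 Broad Kernels

Fix $M>0$ with $g(M^2)>0$. We call the kernel *$M$-broad* for $X$ if $\operatorname{diam}X\le Mh_i$ for every $i$. Define

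$$\gamma=\frac{g(M^2)}{g(0)},\qquad \kappa=\inf_{0<s\le M^2}\frac{s\,g(s)}{1-k(s)}. \tag{6}$$

Eq. 1 gives $s\,g(s)\le1-k(s)\le s\,g(0)$, so $0<\gamma\le\kappa\le1$. For an $M$-broad kernel we have $0\le s_{ij}\le M^2$ and $s_{ii}=0$. Hence

$$\gamma\,w_{ii}\le w_{ij}\le w_{ii}\qquad\text{for all }i,j. \tag{7}$$

The point $x_i'$ lies in the convex hull of $X$, so the diameter never grows. A kernel with fixed bandwidths therefore stays $M$-broad if it starts so. For the same reason, truncating $K$ at a radius larger than $M$, as in [1, Eq. 12], has no effect on a run that stays $M$-broad.

### 3.5 Convergence Rate of the EMS Algorithm with a Broad Kernel

Let $D_X$ be the diameter of the input $X^0$. We assume $D_X>0$, since otherwise the energy is already zero.

**Theorem 2** *Let $k$ be as in section 2 and let $g(M^2)>0$. Suppose that either*

*(a) the bandwidth is a fixed global $h$, and $M=D_X/h$; or*

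*(b) the bandwidths never increase, $f(h)/h^2$ is nondecreasing, and the kernel is $M$-broad for every iterate.*

*Then*

$$E(X^{n+1})\le\Bigl(1-\frac{\gamma\kappa}{N}\Bigr)E(X^n)\qquad(n\ge0). \tag{8}$$

*In particular, $E(X^n)\le\varepsilon$ as soon as $n\ge\frac{N}{\gamma\kappa}\ln\frac{E(X^0)}{\varepsilon}$.*

*Proof.* In both cases the kernel is $M$-broad for $X=X^n$. Translate the data so that $\sum_jx_j=0$, and take the trial position $y=(1-\gamma)x_i$ in Eq. 5. This gives

$$\Delta_i\ \ge\ \sum_{j=1}^N(w_{ij}+w_{ji})\bigl(2\gamma\,x_i\cdot(x_i-x_j)-\gamma^2|x_i|^2\bigr), \tag{9}$$

where we have included the nonpositive term $j=i$. Sum over $i$ and collect the two terms that carry each $w_{ij}$:

$$\sum_i\Delta_i\ \ge\ \sum_{i,j}w_{ij}\Bigl(2\gamma|x_i-x_j|^2-\gamma^2\bigl(|x_i|^2+|x_j|^2\bigr)\Bigr). \tag{10}$$

For each $i$, Eq. 7 and $\sum_jx_j=0$ give

$$\gamma\sum_jw_{ij}\bigl(|x_i|^2+|x_j|^2\bigr)\ \le\ \gamma w_{ii}\sum_j\bigl(|x_i|^2+|x_j|^2\bigr)\ =\ \gamma w_{ii}\sum_j|x_i-x_j|^2\ \le\ \sum_jw_{ij}|x_i-x_j|^2 .$$

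Thus the negative part of Eq. 10 is at most half of the positive part, and

$$\sum_i\Delta_i\ \ge\ \gamma\sum_{i,j}w_{ij}|x_i-x_j|^2\ =\ \gamma\sum_{i,j}f(h_i)\,s_{ij}\,g(s_{ij})\ \ge\ \gamma\kappa\,E(X). \tag{11}$$

The selected move therefore removes at least $\gamma\kappa E(X)/N$, and a bandwidth update cannot raise the energy. This proves Eq. 8. The iteration count follows from $1-t\le e^{-t}$. ∎

**Broad Gaussian kernel.** Here $k(s)=g(s)=e^{-s}$, and any $M$ is allowed. The function $s/(e^s-1)$ is decreasing, so $\gamma=e^{-M^2}$ and $\kappa=M^2/(e^{M^2}-1)$. With a global bandwidth, the iteration bound is

$$\frac{1-e^{-D_X^2/h^2}}{\dfrac{D_X^2}{h^2}\,e^{-2D_X^2/h^2}}\;N\ln\frac{E(X^0)}{\varepsilon}, \tag{12}$$

which is one quarter of [1, Eq. 20].

**Broad Epanechnikov kernel.** Here $k(s)=\max(1-s,0)$, and $\gamma=\kappa=1$ for every $M<1$. The iteration bound is

$$N\ln\frac{E(X^0)}{\varepsilon}, \tag{13}$$

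which is one quarter of [1, Eq. 22]. It holds for every global bandwidth $h>D_X$, whereas the derivation in [1] takes $h\gg D_X$.

## 4 Examples and Consequences

Nothing in this section is needed for Theorem 2.

### 4.1 Sharpness

Take the Epanechnikov kernel with a global bandwidth $h>D_X$, and put $c=f(h)/h^2$. With the centroid at the origin, $x_i'=-x_i/(N-1)$, and direct calculation gives

$$E(X)=2cN\sum_i|x_i|^2,\qquad \Delta_i=\frac{2cN^2}{N-1}\,|x_i|^2 .$$

For the vertices of a regular polygon, every $\Delta_i$ equals $E(X)/(N-1)$. So the fraction $1/N$ guaranteed per iteration cannot be raised above $1/(N-1)$.

Broadness cannot simply be dropped. With the same kernel, take two groups more than $h$ apart, each consisting of at least two coincident points. No point moves, and the energy stays positive.

### 4.2 Convergence of the Points

Let $x_i,x_j$ attain the diameter of $X^n$. Their term in Eq. 2, with $1-k(s)\ge s\,g(s)$, shows that

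$$E(X^n)\ \ge\ g(M^2)\,\frac{f(h_i)}{h_i^2}\,(\operatorname{diam}X^n)^2 .$$

In case (a), the diameter therefore decays exponentially. The convex hulls are nested, so all points converge exponentially to one limit. The same holds in case (b) with $f(h)=h^\alpha$, $\alpha\ge2$, because $h_i\ge\operatorname{diam}X^n/M$.

### 4.3 Other Selection Rules

The proof actually bounds the sum of the quantities $q_i(x_i)-q_i(x_i')\le\Delta_i$. Theorem 2 thus also holds if the point is selected by this estimate of the energy reduction. In case (a), Eq. 11 shows that selecting a uniformly random point gives Eq. 8 in expectation.

The stochastic mean shift of [5] differs from this random rule only by including $x_i$ in its own weighted mean. Its new position minimizes $q_i(y)+2w_{ii}|y-x_i|^2$, a function that dominates $q_i$ and agrees with it at $x_i$. The proof of Theorem 1 then gives Eq. 5 with the term $j=i$ included, which is all that Eq. 9 uses. Under the hypotheses of case (a), that algorithm also satisfies Eq. 8 in expectation.

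## 5 Conclusions

The exponential convergence of EMS with a broad kernel follows from comparing each move with a fixed contraction toward the centroid and summing over the points. The argument proves the theorem of [1] for both of its kernels with smaller constants, and it allows adaptive bandwidths under the conditions of Theorem 2(b). Like the original theorem, it gives no rate for the later stage of an adaptive run, in which the kernel ceases to be broad and the data separate into several clusters.
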